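\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\newcommand*{\RR}{{\mathbb R}}
\newcommand*{\ZZ}{{\mathbb Z}}
\newcommand*{\F}{{\mathcal F}}
\newcommand*{\G}{{\mathcal G}}
\newcommand*{\eop}{\hfill$\Box$\medskip}

\begin{document}

\begin{center}\Large\bf
Almost sure convergence rates of least squares\\
in noncausal autoregressions
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}\bigskip

\centerline{\it Abstract}\bigskip

For stationary autoregressions with an explosive root we find the exact moment conditions for almost sure convergence of the least squares estimator, for polynomial rates and for the law of the iterated logarithm. A simple modification of the estimator converges whenever the stationary solution exists, and an integral test identifies the rates which hold for all noise distributions.

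\section{Introduction}

Let $(Z_n)_{n\in\ZZ}$ be i.i.d. real random variables, not almost surely constant, with $E\log^+|Z_1|<\infty$. For $\theta\in\RR^d$ we study the equation
\begin{equation}\label{AR}
Y_n=\theta_1Y_{n-1}+\cdots+\theta_dY_{n-d}+Z_n\,,\quad n\in\ZZ\,.
\end{equation}
With $U_n=(Y_n,\ldots,Y_{n-d+1})^T$ it reads $U_n=BU_{n-1}+Z_ne_1$, where $B$ is the companion matrix of $\theta$ and $e_1$ is the first unit vector. The eigenvalues $\lambda_1,\ldots,\lambda_d$ of $B$ satisfy
\[
p(z):=1-\theta_1z-\cdots-\theta_dz^d=\prod_{i=1}^d(1-\lambda_iz)\,,
\]
and we assume that none of them has modulus one. If $1/p(z)=\sum_{k\in\ZZ}\psi_kz^k$ is the Laurent expansion on the unit circle, then
\[
Y_n=\sum_{k\in\ZZ}\psi_kZ_{n-k}
\]
is the stationary and ergodic solution of \eqref{AR}. For $\theta\neq0$ our assumptions on the eigenvalues and on the logarithmic moment are necessary for a stationary solution to exist; see \cite{BL}. An eigenvalue with $|\lambda_i|>1$ is called explosive. The model is purely explosive if all eigenvalues are explosive, and stable if none is.

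Put $\lambda_i^*=\lambda_i$ if $|\lambda_i|<1$ and $\lambda_i^*=1/\overline{\lambda}_i$ otherwise, and define $\theta^*\in\RR^d$ by
\[
p^*(z):=1-\theta_1^*z-\cdots-\theta_d^*z^d=\prod_{i=1}^d(1-\lambda_i^*z)\,.
\]
With $v_k=(\psi_k,\ldots,\psi_{k-d+1})^T$ let
\[
\Sigma=\sum_{k\in\ZZ}v_kv_k^T\,,\qquad\kappa=\prod_{|\lambda_i|>1}|\lambda_i|^{-2}\,,\qquad V=\kappa\Sigma^{-1}\,.
\]
The least squares estimators without and with an intercept are
\begin{align*}
\widehat\theta_n&=G_n^+\sum_{k=1}^nU_{k-1}Y_k\,,&G_n&=\sum_{k=1}^nU_{k-1}U_{k-1}^T\,,\\
\bar\theta_n&=\bar G_n^+\sum_{k=1}^n(U_{k-1}-\bar U_n)Y_k\,,&\bar G_n&=G_n-n\bar U_n\bar U_n^T\,,
\end{align*}
where $\bar U_n=\frac1n\sum_{k=1}^nU_{k-1}$ and $^+$ is the Moore--Penrose inverse. H\"ausler and Luschgy (\cite{HL}, Proposition~3.3) proved that in the purely explosive case with $EZ_1^2<\infty$ and $EZ_1=0$
\begin{equation}\label{HL}
\widehat\theta_n\to\theta^*\ \text{ almost surely}\qquad\text{and}\qquad
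\sqrt n(\widehat\theta_n-\theta^*)\stackrel{\mathcal D}{\to}N(0,V)\,.
\end{equation}

We sharpen this result and then remove its moment assumptions. If there is at least one explosive eigenvalue, then the first statement in \eqref{HL} holds \emph{if and only if} $EZ_1^2<\infty$ and $EZ_1=0$, and the law of the iterated logarithm requires nearly four moments. The exact conditions are in Theorem~\ref{T:plain}. The obstruction is that a large future value of the noise is already visible at the end of the sample.

It can be avoided by discarding such a final stretch. Fix numbers $g_n\to\infty$ with $g_n^2=o(\log\log n)$ and set
\[
\tau_n=\max\{1\leq m\leq n:\|U_m\|\leq g_n\}\,,\qquad\widetilde\theta_n=\bar\theta_{\tau_n}\,,
\]
with $\max\emptyset=1$. This estimator equals $\bar\theta_n$ with probability tending to one. Our main result, Theorem~\ref{T:main}, shows that for nondecreasing $w:[1,\infty)\to[1,\infty)$ the relation
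\[
\widetilde\theta_n-\theta^*=o\big(\sqrt{w(n)/n}\big)\quad\text{almost surely}
\]
holds for \emph{every} admissible noise distribution if and only if
\begin{equation}\label{test}
\sum_{n\geq2}\frac1{n\,w(n)\log n}<\infty\,.
\end{equation}
For example, $w(n)\sim\log\log n\,(\log\log\log n)^{1+\varepsilon}$ is allowed for $\varepsilon>0$ but not for $\varepsilon=0$. Moreover, $\sqrt n(\widetilde\theta_n-\theta^*)$ is always tight, and $V$ dominates the covariance matrices of all its limit laws.

Earlier work imposes moments, regular tails or symmetry. Under finite variance, the normal limit in \eqref{HL} can be derived for any position of the roots from the limit theory of sample autocorrelations (\cite{BD}, Theorem~7.2.2); for a law of the iterated logarithm for autocorrelations see \cite{Heyde}. Regularly varying tails are treated in \cite{DR} and, for noncausal autoregressions, in \cite{FZ}. For stable autoregressions with noise attracted to a non-Gaussian stable law, almost sure rates are given in \cite{HK}. Closest to Theorem~\ref{T:main} is the result of Yohai and Maronna \cite{YM}: in a stable autoregression with symmetric noise having a logarithmic moment, the error of the Yule--Walker estimator is $O_P(n^{-1/2})$. We know of no earlier almost sure rate valid for all noise distributions, even in the stable case.

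Section~\ref{S:features} reduces the estimators to serial covariances of the noise. In Section~\ref{S:perm} we bound these for an arbitrary i.i.d. sequence, using exchangeability in place of moments. The limit theorems for the estimators follow in Section~\ref{S:LS}.

\section{Features of the normal equations}\label{S:features}

Throughout, $C$ and $c$ are positive constants which may change from line to line, and $0/0=0$. Write $1/p^*(z)=\sum_{k\geq0}\psi_k^*z^k$, with $\psi_k^*=0$ for $k<0$, and put
\[
\gamma(h)=\sum_{k\in\ZZ}\psi_k\psi_{k+h}\,,\qquad b_h=\kappa(\psi^*_{h-1},\ldots,\psi^*_{h-d})^T\,.
\]
Since $|p^*|^2=\kappa|p|^2$ on the unit circle,
\begin{equation}\label{gen}
\sum_{h\in\ZZ}\gamma(h)z^h=\frac{\kappa}{p^*(z)p^*(1/z)}\qquad\text{and hence}\qquad\sum_{h\geq1}b_hb_h^T=\kappa\Sigma\,.
\end{equation}
The matrix $(b_1,\ldots,b_d)$ is triangular with diagonal entries $\kappa$, so $\Sigma$ is indeed invertible. Fix $\max_i|\lambda_i^*|<r_0<r<1$. Then $\psi_k$, $\gamma(k)$ and $b_k$ are $O(r_0^{|k|})$. The process
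\[
H_n=\sum_{l\in\ZZ}r^{|l-n|}|Z_l|
\]
is stationary and almost surely finite, and $\|U_n\|\leq CH_n$.

Let $\bar Z_n=\frac1n\sum_{k=1}^nZ_k$ and
\[
D_n=\sum_{k=1}^nZ_k^2\,,\qquad R_n(h)=\sum_{k=1}^{n-h}Z_kZ_{k+h}\,,\qquad N_n=\sum_{h\geq1}b_hR_n(h)\,.
\]
Define $\bar D_n,\bar R_n(h),\bar N_n$ in the same way with $Z_k-\bar Z_n$ in place of $Z_k$. With $\varepsilon_k=Y_k-\langle\theta^*,U_{k-1}\rangle$ the normal equations are
\begin{align*}
G_n(\widehat\theta_n-\theta^*)&=S_n:=\sum_{k=1}^nU_{k-1}\varepsilon_k\,,\\
\bar G_n(\bar\theta_n-\theta^*)&=\bar S_n:=\sum_{k=1}^n(U_{k-1}-\bar U_n)\varepsilon_k\,.
\end{align*}

\begin{Lemma}\label{L:edge}
Let $\chi_n=\|U_0\|+\|U_n\|+|\bar Z_n|$ and
\[
\Delta_n=(H_0+H_n)^2\,,\qquad\bar\Delta_n=\chi_n\big(\chi_n+\min\{\sqrt{D_n},H_0+H_n\}\big)\,.
\]
Then, with $C$ not depending on $n$,
\begin{align*}
\|G_n-D_n\Sigma\|&\leq C\sum_{h\geq1}r^h|R_n(h)|+C\Delta_n\,,&\|S_n-N_n\|&\leq C\Delta_n\,,\\
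\|\bar G_n-\bar D_n\Sigma\|&\leq C\sum_{h\geq1}r^h|\bar R_n(h)|+C\bar\Delta_n\,,&\|\bar S_n-\bar N_n\|&\leq C\bar\Delta_n\,.
\end{align*}
\end{Lemma}

\textit{Proof.} Let $y_{1-d},\ldots,y_n$ be any real numbers and $z_k=y_k-\sum_i\theta_iy_{k-i}$ for $1\leq k\leq n$. Put $y_k^\circ=\sum_{l=1}^n\psi_{k-l}z_l$ for $k\in\ZZ$. Let $u_k$ and $u_k^\circ$ be the corresponding state vectors and $\chi=\|u_0\|+\|u_n\|$. Denote by $P_s$ and $P_e$ the spectral projections of $B$ for the eigenvalues inside and outside the unit circle.

We have $u_k^\circ=Bu_{k-1}^\circ$ for $k\notin[1,n]$ and $u_k^\circ\to0$ as $|k|\to\infty$. Hence $P_su_k^\circ=0$ for $k\leq0$ and $P_eu_k^\circ=0$ for $k\geq n$. The difference $\delta_k=u_k-u_k^\circ$ satisfies $\delta_k=B\delta_{k-1}$ for $1\leq k\leq n$, with $P_s\delta_0=P_su_0$ and $P_e\delta_n=P_eu_n$. Therefore $\|\delta_k\|\leq C\chi(r_0^k+r_0^{n-k})$. In particular $\|u_0^\circ\|+\|u_n^\circ\|\leq C\chi$, and $u_k^\circ$ decays geometrically outside $[0,n]$. Altogether
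\begin{equation}\label{pointwise}
|y_{k-i}1_{[1,n]}(k)-y^\circ_{k-i}|\leq C\chi\big(r_0^{|k|}+r_0^{|k-n|}\big)\,,\quad k\in\ZZ\,,\ 0\leq i\leq d\,.
\end{equation}
Since $|y_k^\circ|\leq C\sum_lr_0^{|k-l|}|z_l|$, it follows for $0\leq i,j\leq d$ that $\sum_{k=1}^ny_{k-i}y_{k-j}$ differs from
\[
Q_{ij}:=\sum_{k\in\ZZ}y^\circ_{k-i}y^\circ_{k-j}=\sum_{l,m=1}^n\gamma(m-l-i+j)z_lz_m
\]
by at most
\begin{equation}\label{err}
C\chi\Big(\chi+\sum_{l=1}^n(r^l+r^{n-l})|z_l|\Big)\,.
\end{equation}
The terms with $l=m$ contribute $\Sigma\sum_lz_l^2$ to $(Q_{ij})_{1\leq i,j\leq d}$. By \eqref{gen} we have $\gamma(h)-\sum_{j=1}^d\theta_j^*\gamma(h+j)=\kappa\psi_h^*$ for all $h\in\ZZ$, so that
\[
Q_{i0}-\sum_{j=1}^d\theta_j^*Q_{ij}=\kappa\sum_{l<m}\psi^*_{m-l-i}z_lz_m\,,\quad1\leq i\leq d\,.
\]
The choice $y_k=Y_k$ gives the first two inequalities.

For the other two take $y_k=Y_k-\bar Z_n/p(1)$. This shift leaves $\bar G_n$ and $\bar S_n$ unchanged and gives $z_k=Z_k-\bar Z_n$. Then \eqref{err} is at most $C\bar\Delta_n$, by the Cauchy--Schwarz inequality and $\bar D_n\leq D_n$. Finally $\sum_{k\in\ZZ}y_k^\circ=0$, so $|\sum_{k=1}^ny_{k-i}|\leq C\chi$ by \eqref{pointwise}. Centering at the sample means thus costs only $C\chi^2/n$.\eop

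\begin{Lemma}\label{L:basic}
{\rm(a)} $|\bar R_n(h)-R_n(h)|\leq2n\bar Z_n^2+2|\bar Z_n|\sqrt{hD_n}$ for all $n,h\geq1$.

\noindent{\rm(b)} Almost surely $\liminf D_n/n>0$ and $\liminf\bar D_n/D_n>0$. If $EZ_1^2=\infty$, then $n\bar Z_n^2/D_n\to0$ almost surely.

\noindent{\rm(c)} $P(\tau_n=n)\to1$, and $\tau_n/n\to1$ almost surely.
\end{Lemma}

\textit{Proof.} (a) For $h\geq n$ both sums are empty. For $h<n$ their difference equals $-(n+h)\bar Z_n^2+\bar Z_n\sum_{k=1}^h(Z_k+Z_{n+1-k})$.

(b) If $EZ_1^2<\infty$, use the strong law of large numbers. Otherwise $D_n/n\to\infty$, and for every $K>0$
\[
\sqrt{n\bar Z_n^2/D_n}\leq K\sqrt{n/D_n}+\Big(\frac1n\sum_{k=1}^n1_{\{|Z_k|>K\}}\Big)^{1/2}\to P(|Z_1|>K)^{1/2}\,.
\]
Let $K\to\infty$ and note that $\bar D_n=D_n-n\bar Z_n^2$.

(c) The first claim follows from stationarity. Choose $K$ with $P(\|U_0\|\leq K)>0$. By the ergodic theorem the set $\{m:\|U_m\|\leq K\}$ has a positive density, so its largest element in $[1,n]$ is asymptotic to $n$. Since $g_n\geq K$ eventually, the second claim follows.\eop

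\section{A strong law via random permutations}\label{S:perm}

In this section no moment condition is used, not even the logarithmic one.

\begin{Theorem}\label{T:iid}
Let $w:[1,\infty)\to[1,\infty)$ be nondecreasing and satisfy \eqref{test}. Then
\[
\sup_{h\geq1}\frac{|\bar R_n(h)|}{h^2D_n}=o\big(\sqrt{w(n)/n}\big)\quad\text{almost surely}\,.
\]
\end{Theorem}

The substitution $t=\log\log s$ in the integral corresponding to \eqref{test}, together with monotonicity, shows that \eqref{test} implies
\begin{equation}\label{wlarge}
w(s)/\log\log s\to\infty\,.
\end{equation}
We prepare the proof with two lemmas. Both involve the increasing convex function $f(y)=y^3/(1+y)^2$, $y\geq0$, which satisfies
\[
\tfrac14\min\{y,y^3\}\leq f(y)\leq\min\{y,y^3\}\,,\qquad af(y)\leq f(ay)\leq a^3f(y)\ \text{ for }a\geq1\,.
\]
The first lemma is a permutation version of the Fuk--Nagaev inequality; compare \cite{Fuk}.

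\begin{Lemma}\label{L:perm}
Let $n\geq4$, $\sum_{i=1}^nz_i=0$ and $\sum_{i=1}^nz_i^2\leq1$. Let $(\zeta_1,\ldots,\zeta_n)$ be a uniform random permutation of $(z_1,\ldots,z_n)$, let $\bar\zeta_m=\frac1m\sum_{k\leq m}\zeta_k$ and $\varrho_m(h)=\sum_{k=1}^{m-h}(\zeta_k-\bar\zeta_m)(\zeta_{k+h}-\bar\zeta_m)$. Then for all $h\geq1$ and $x>0$, with absolute constants,
\[
P\Big(\max_{n/2\leq m\leq n}|\varrho_m(h)|>x\Big)\leq C\Big(e^{-cnx^2}+\frac1{nx}+J\Big)\,,\quad J=\frac1n\sum_{i,j=1}^nf\Big(\frac{|z_iz_j|}x\Big)\,.
\]
\end{Lemma}

\textit{Proof.} Let $T_m=\sum_{k\leq m}\zeta_k$ and $T=\max_m|T_m|$. We have $ET_m^2\leq1$, and $T_m/(n-m)$, $m<n$, is a martingale. Doob's inequality for $m\leq n/2$, applied also to the reversed permutation, gives $ET^2\leq32$. For $m\geq n/2$ the sum $\varrho_m(h)$ differs from $\sum_{k\leq m-h}\zeta_k\zeta_{k+h}$ by at most $8T^2/n$. This exceeds $x/2$ with probability at most $C/(nx)$.

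Divide the indices $k\leq n-h$ into two classes according to the parity of $\lfloor(k-1)/h\rfloor$. Within a class the pairs $\{k,k+h\}$ are disjoint. Cutting each class into an earlier and a later half gives four groups of at most $\lceil n/4\rceil$ pairs. By exchangeability it suffices to bound the probability that a partial sum of
\[
\eta_i=\zeta_{2i-1}\zeta_{2i}/x\,,\quad1\leq i\leq\lceil n/4\rceil\,,
\]
exceeds $1/8$ in modulus.

Let $E_i$ denote conditional expectation given $\zeta_1,\ldots,\zeta_{2i-2}$. The $i$-th pair is drawn from more than $n/2$ remaining values, whose sum is $-T_{2i-2}$. Hence
\[
\sum_i|E_i\eta_i|\leq\frac{8(T^2+1)}{nx}\,,\qquad\sum_iE_i\eta_i^2\leq v:=\frac8{nx^2}\,,\qquad\sum_iE_if(|\eta_i|)\leq8J\,.
\]
The first sum exceeds $1/32$ with probability at most $C/(nx)$. We may assume $v\leq1$, since otherwise the lemma is trivial. Split $\eta_i$ into its parts on $\{|\eta_i|\leq v\}$, $\{v<|\eta_i|\leq1\}$ and $\{|\eta_i|>1\}$ and center each part with $E_i$. We bound the probability that each of the three resulting martingales leaves $[-1/32,1/32]$.

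The first has increments bounded by $2v$ and predictable variance at most $v$, so Freedman's inequality \cite{Freedman} gives the bound $2e^{-c/v}$. The predictable variance of the second is at most $\min\{v,32J/v\}\leq\sqrt{32J}$, and the fourth moments of its increments add up to at most $CJ$. The Burkholder--Rosenthal inequality with exponent four (\cite{HH}, Chapter~2) gives the bound $CJ$. For the third, the absolute first moments of the increments add up to at most $CJ$, and Markov's inequality applies.\eop

The second lemma is the origin of condition \eqref{test}. Put $X_i=Z_i^2$. The function $a\mapsto E\min\{1,X_1/a\}$ is continuous, decreases from $P(X_1>0)$ to $0$, and does so strictly once it is below $P(X_1>0)$. For $s\geq s_0$ with $s_0$ large there is therefore a continuous increasing function $a(s)$ such that
\[
\xi_i(s):=\min\{1,X_i/a(s)\}\quad\text{satisfies}\quad E\xi_i(s)=1/s\,.
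\]

\begin{Lemma}\label{L:key}
Let $\omega$ be nondecreasing on $[s_0,\infty)$ with $1\leq\omega(s)\leq\log s$ and $\int_{s_0}^\infty(s\,\omega(s)\log s)^{-1}ds<\infty$. Then
\[
\Phi(s):=Ef\Big(\sqrt{s\,\xi_1(s)\xi_2(s)/\omega(s)}\Big)
\]
is integrable over $[s_0,\infty)$.
\end{Lemma}

\textit{Proof.} Fix $L\geq s_0$. Put $y(s)=\sqrt{s\xi_1(s)\xi_2(s)/\omega(L)}$ and $\phi(y)=\min\{y,1/y\}$. Since $f(y)\leq y^2\phi(y)$,
\[
\int_L^{L^{4/3}}\Phi(s)\,ds\leq\frac I{\omega(L)}\,,\qquad I=\int_L^{L^{4/3}}E\big[s\xi_1(s)\cdot s\xi_2(s)\cdot\phi(y(s))\big]\frac{ds}s\,.
\]
The hypothesis says that $\sum_j1/\omega(L_j)<\infty$ when $L_0=s_0$ and $L_{j+1}=L_j^{4/3}$. So it is enough to bound $I$ by an absolute constant. Up to interchanging $X_1$ and $X_2$, the following four cases cover all possibilities. We use the nondecreasing functions
\[
\mu(s)=a(s)/s=E\min\{X_1,a(s)\}\,,\qquad\ell(x)=E\big(X_11_{\{X_1\leq x\}}\big)\,,
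\]
which satisfy $\ell(a(s))\leq\mu(s)$.\smallskip

\textit{Case 1.} $\xi_1(s)>s^{-1/4}$ and $\xi_2(s)>s^{-1/4}$. Here $\phi(y(s))\leq s^{-1/4}\sqrt{\log L}$. Since $E\,s\xi_i(s)=1$, the contribution to $I$ is at most $4L^{-1/4}\sqrt{\log L}\leq C$.\smallskip

\textit{Case 2.} $\xi_1(s)\leq s^{-1/4}$ and $X_1>a(L)$. Since $P(X_1>a(L))\leq1/L$, the contribution is at most $L^{-1}\int_0^{L^{4/3}}s^{-1/4}ds=4/3$.\smallskip

\textit{Case 3.} $X_1\leq a(L)$ and $X_2\leq a(s)$. Now $s\xi_i(s)=X_i/\mu(s)$ for $i=1,2$, and $\mu(s)\geq\mu(L)\vee\ell(X_2)$. For fixed $X_1,X_2$ the relevant $s$ form an interval on which $\sqrt s\,y(s)$ is nonincreasing. Splitting this interval where $y$ crosses $1$ gives $\int\phi(y(s))\,ds/s\leq4$. By Fubini's theorem the contribution is at most
\[
4\ell(a(L))\int\frac{d\ell(x)}{(\mu(L)\vee\ell(x))^2}\leq4\mu(L)\int_0^\infty\frac{dt}{(\mu(L)\vee t)^2}=8\,.
\]

\textit{Case 4.} $X_1\leq a(L)$ and $X_2>a(s)$. For $t<s$ we have
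\[
\mu(s)-\mu(t)=\int_{a(t)}^{a(s)}P(X_1>x)\,dx\geq(s-t)\mu(t)P(X_1>a(s))\,,
\]
so $\mu'(s)\geq\mu(s)P(X_1>a(s))$ almost everywhere. The contribution is at most
\[
\mu(L)\int_L^\infty\frac{P(X_2>a(s))}{\mu(s)}\,ds\leq\mu(L)\int_L^\infty\frac{\mu'(s)}{\mu(s)^2}\,ds\leq1\,.
\]
This proves $I\leq C$.\eop

\textit{Proof of Theorem~\ref{T:iid}.} Fix $\delta>0$ and put $\omega(s)=\min\{\delta w(s/2),\log s\}$ and $x_n=\sqrt{\omega(n)/n}$. For $s_0$ large, $\omega$ satisfies the assumptions of Lemma~\ref{L:key}, and $\omega(s)/\log\log s\to\infty$ by \eqref{wlarge}. Below $n$ is large. Define
\begin{gather*}
A_n=\big\{|\bar R_m(h)|>h^2x_nD_n\text{ for some }h\geq1\text{ and }n/2\leq m\leq n\big\}\,,\\
\pi_n=\frac1n+\frac{X_{n+1}}{D_{n+1}}\,.
\end{gather*}
We claim that
\begin{equation}\label{weighted}
\sum_n\pi_n1_{A_n}<\infty\quad\text{almost surely}\,.
\end{equation}

This implies the theorem. Indeed, given $m$, let $n\geq m$ be the first index for which $A_n$ does not occur. It is finite by \eqref{weighted}, and $\sum_{k=m}^{n-1}\pi_k\to0$ as $m\to\infty$. Hence $n/m\to1$ and $D_m/D_n=\prod_{k=m}^{n-1}(1-X_{k+1}/D_{k+1})\to1$. For all large $m$ and all $h$ we obtain
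\[
|\bar R_m(h)|\leq h^2x_nD_n\leq2h^2D_m\sqrt{\delta w(m)/m}\,,
\]
and $\delta$ is arbitrary.

To prove \eqref{weighted}, let $\G_n$ be generated by the order statistics of $Z_1,\ldots,Z_n$ and by $Z_{n+1},Z_{n+2},\ldots$. Conditionally on $\G_n$, Lemma~\ref{L:perm} applies to $\zeta_i=(Z_i-\bar Z_n)/\sqrt{D_n}$, and $\varrho_m(h)=\bar R_m(h)/D_n$. From $|Z_i-\bar Z_n|\leq|Z_i|+\frac1n\sum_k|Z_k|$ and Jensen's inequality we get
\[
\sum_{i,j\leq n}f(|\zeta_i\zeta_j|/x)\leq64\sum_{i,j\leq n}f\big(|Z_iZ_j|/(xD_n)\big)\,.
\]
The diagonal terms of the last sum add up to at most $1/x$. We take $x=h^2x_n$ and sum over $h$, using $f(y/h^2)\leq f(y)/h^2$:
\[
P(A_n|\G_n)\leq C\Big(e^{-c\omega(n)}+n^{-1/2}+\frac1n\sum_{i\neq j}f\Big(\frac{|Z_iZ_j|}{x_nD_n}\Big)\Big)\,.
\]
Now $\pi_n$ is $\G_n$-measurable, $E\pi_n\leq2/n$, and $\sum_nn^{-1}(e^{-c\omega(n)}+n^{-1/2})<\infty$. By exchangeability it remains to show that
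\[
t_n:=nE\Big[\pi_nf\Big(\frac{|Z_1Z_2|}{x_nD_n}\Big)\Big]
\]
is summable.

Let $D'=X_3+\cdots+X_n$. Since $1-e^{-y}\geq\frac12\min\{1,y\}$,
\[
P(D'<a(s))\leq e\,Ee^{-D'/a(s)}\leq e\Big(1-\frac1{2s}\Big)^{n-2}\leq Ce^{-n/(2s)}\,.
\]
For $1\leq k\leq\sqrt n$ let $\Omega_k$ be the event that $k$ is the least positive integer with $D'\geq a(n/k)$. Then $P(\Omega_k)\leq Ce^{-k/2}$. The complement of $\bigcup_k\Omega_k$ contributes at most $Cn^{3/2}e^{-\sqrt n/2}$ to $t_n$. On $\Omega_k$ we have
\[
\frac{X_i}{D_n}\leq\xi_i(n/k)\ \ (i=1,2)\,,\qquad\pi_n\leq\frac1n+\xi_{n+1}(n/k)\,,
\]
and $x_n^{-2}\leq k\cdot(n/k)/\omega(n/k)$. As $D',X_1,X_2,X_{n+1}$ are independent,
\[
t_n\leq C\sum_{k\leq\sqrt n}k^{5/2}e^{-k/2}\Phi(n/k)+Cn^{3/2}e^{-\sqrt n/2}\,.
\]
Monotonicity of $\xi_i$ and $\omega$ gives $\Phi(s)\leq2^{3/2}\Phi(t)$ for $s/2\leq t\leq s$. Hence $\Phi(n/k)\leq Ck\int_{(n-1)/k}^{n/k}\Phi(s)\,ds$, and Lemma~\ref{L:key} yields $\sum_nt_n<\infty$.\eop

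\section{Limit theorems for the least squares estimators}\label{S:LS}

We say that estimators $\vartheta_n$ satisfy the \emph{compact law of the iterated logarithm} if, almost surely, $\sqrt{n/(2\log\log n)}\,(\vartheta_n-\theta^*)$ is bounded and its set of limit points is $\{x\in\RR^d:x^TV^{-1}x\leq1\}$.

\begin{Theorem}\label{T:main}
Assume only the conditions stated at the beginning of Section~1, and let $w:[1,\infty)\to[1,\infty)$ be nondecreasing.\smallskip

\noindent{\rm(a)} If \eqref{test} holds, then $\sqrt{n/w(n)}\,(\widetilde\theta_n-\theta^*)\to0$ almost surely.\smallskip

\noindent{\rm(b)} If \eqref{test} fails and $Z_1$ is symmetric with $P(|Z_1|>x)=x^{-2}$ for $x\geq1$, then $\limsup\sqrt{n/w(n)}\,\|\widetilde\theta_n-\theta^*\|=\infty$ almost surely.\smallskip

\noindent{\rm(c)} The sequences $\sqrt n(\widetilde\theta_n-\theta^*)$ and $\sqrt n(\bar\theta_n-\theta^*)$ are tight. Every subsequential limit law has mean zero and a covariance matrix $V'$ such that $V-V'$ is positive semidefinite.\smallskip

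\noindent{\rm(d)} If $EZ_1^2<\infty$, then both sequences converge in distribution to $N(0,V)$, and $\widetilde\theta_n$ satisfies the compact law of the iterated logarithm.
\end{Theorem}

The next theorem gives the exact conditions for the estimator in \eqref{HL}. It also shows that neither the intercept nor the index $\tau_n$ can be dropped in part (a) above.

\begin{Theorem}\label{T:plain}
Assume in addition that $B$ has an explosive eigenvalue.\smallskip

\noindent{\rm(a)} Let $0\leq q<1/2$. Then $n^q(\widehat\theta_n-\theta^*)\to0$ almost surely if and only if $E|Z_1|^{2/(1-q)}<\infty$ and $EZ_1=0$.\smallskip

\noindent{\rm(b)} $\sqrt{n/\log\log n}\,(\widehat\theta_n-\theta^*)$ is almost surely bounded if and only if
\[
E\frac{Z_1^4}{\log\log(|Z_1|+3)}<\infty\quad\text{and}\quad EZ_1=0\,.
\]
In this case $\widehat\theta_n$ satisfies the compact law of the iterated logarithm.\smallskip

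\noindent{\rm(c)} If $EZ_1^2=\infty$, then $\widehat\theta_n\to\theta^*$ in probability, but almost surely $\widehat\theta_n$ does not converge. In the purely explosive case both $\theta^*$ and $\theta$ are almost surely limit points. The same holds for $\bar\theta_n$.
\end{Theorem}

The lower bounds rest on a known form of the Borel--Cantelli lemma.

\begin{Lemma}\label{L:BC}
Let $A_j$ be independent events with $\sum_jP(A_j)=\infty$, and let $F_j$ be any events with $P(A_j\setminus F_j)=o(P(A_j))$. Then almost surely $A_j\cap F_j$ occurs infinitely often.
\end{Lemma}

\textit{Proof.} Put $A_j'=A_j\cap F_j$ and $s_n=\sum_{j\leq n}P(A_j)$. Then $\sum_{j\leq n}P(A_j')\sim s_n$ and $\sum_{i,j\leq n}P(A_i'\cap A_j')\leq s_n^2+s_n$. By the Kochen--Stone inequality \cite{KS} the probability in question is at least $\lim s_n^2/(s_n^2+s_n)=1$.\eop

We also use the following facts. If $EZ_1=0$ and $\sigma^2=EZ_1^2<\infty$, then
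\[
M_n=\sum_{k=1}^nZ_k\sum_{h\geq1}b_hZ_{k-h}
\]
is a martingale with stationary ergodic increments of covariance $\Lambda=\sigma^4\kappa\Sigma$. Therefore $M_n/\sqrt n\stackrel{\mathcal D}{\to}N(0,\Lambda)$ (see \cite{HH}). Moreover, on an extension of the probability space, $M_n$ is within $o(\sqrt{n\log\log n})$ of a Brownian motion with covariance $\Lambda$ almost surely (see \cite{Cuny}). By Strassen's functional law \cite{Strassen}, almost surely $M_n/\sqrt{2n\log\log n}$ is bounded with limit set $\{x:x^T\Lambda^{-1}x\leq1\}$, and
\begin{equation}\label{equi}
M_n-M_{m_n}=o(\sqrt{n\log\log n})\quad\text{for all sequences with }m_n/n\to1\,.
\end{equation}
Finally, from the definitions, Lemma~\ref{L:basic}\,(a) and the law of the iterated logarithm for $\bar Z_n$,
\begin{equation}\label{NM}
\|N_n-M_n\|\leq CH_0^2\,,\qquad\bar N_n-M_n=O(\log\log n)\quad\text{almost surely}\,.
\end{equation}

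\textit{Proof of Theorem~\ref{T:main}.} (a) Let $m=\tau_n$. For large $n$ we have $\|U_m\|\leq g_n$, and always $|\bar Z_m|\leq\sqrt{D_m/m}$. Lemma~\ref{L:basic} gives $\chi_m/\sqrt{D_m}=O(g_n/\sqrt n)$, and hence $\bar\Delta_m/\bar D_m=O(g_n/\sqrt n)$ almost surely. By Theorem~\ref{T:iid},
\[
\sum_{h\geq1}r^h|\bar R_m(h)|/\bar D_m=o\big(\sqrt{w(n)/n}\big)\quad\text{almost surely}
\]
for every $w$ satisfying \eqref{test}. In particular the left side tends to zero. So Lemma~\ref{L:edge} yields $\bar G_m/\bar D_m\to\Sigma$ and
\begin{equation}\label{rep}
\widetilde\theta_n-\theta^*=\big(\Sigma^{-1}+o(1)\big)\Big(\frac{\bar N_m}{\bar D_m}+o\Big(\sqrt{\frac{\log\log n}n}\Big)\Big)\quad\text{almost surely}\,.
\end{equation}
In view of \eqref{wlarge} this proves (a).\smallskip

(b) By condensation, $\sum_j1/(jw(2^j))=\infty$. Choose $\rho_j$ with $\rho_j/w(2^j)\to\infty$ and $\sum_j1/(j\rho_j)=\infty$. We keep only the large indices $j$ with $\rho_j\leq j$, which preserves the divergence. Write $n=2^j$ and $t=j\sqrt{n\rho_j}$. For even $k\in[n/4,n/2)$ put
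\[
A_{j,k}=\big\{n^{1/8}\leq|Z_k|\leq n^{3/8},\ t\leq|Z_kZ_{k+1}|\leq2t\big\}\,,\qquad A_j=\bigcup_kA_{j,k}\,.
\]
All the events $A_{j,k}$ are independent, and $P(A_{j,k})=\frac38t^{-2}\log n$. Hence the $A_j$ are independent and $P(A_j)\sim\sum_kP(A_{j,k})=c/(j\rho_j)$.

Truncation gives $D_n=O_P(n\log n)$. By symmetry and exchangeability, $E(n^2\bar Z_n^2/D_n)=1$ and $E(R_n(h)^2/D_n^2)\leq1/(n-1)$. Thus $n\bar Z_n^2=O_P(\log n)$ and $N_n=O_P(\sqrt n\log n)$.

The conditional law of the noise given $A_{j,k}$ is obtained by replacing $(Z_k,Z_{k+1})$ with an independent pair having the conditional distribution. Both new values are $o(\sqrt n)$. The replacement therefore preserves the bounds on $D_n$ and $\bar Z_n$ as well as $H_0+H_n=O_P(1)$, and it changes $N_n$ by $b_1Z_kZ_{k+1}+O_P(\sqrt n)$. By Lemmas~\ref{L:edge} and~\ref{L:basic}\,(a), conditionally on $A_{j,k}$ and uniformly in $k$,
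\[
\bar S_n=\kappa e_1Z_kZ_{k+1}+O_P(\sqrt n\log n)\,,\qquad\bar G_n=O_P(n\log n)\,.
\]
So with conditional probability tending to one, $\tau_n=n$ and $\|\bar S_n\|\geq\kappa t/2$. Since
\[
\|\bar\theta_n-\theta^*\|\geq\frac{\|\bar S_n\|}{\|\bar G_n\|}\qquad\text{and}\qquad\sqrt{\frac n{w(n)}}\,\frac t{n\log n}\to\infty\,,
\]
Lemma~\ref{L:BC} applies to $F_j=\{\sqrt{n/w(n)}\,\|\widetilde\theta_n-\theta^*\|>K\}$ for every $K$.\smallskip

(c) By Lemma~\ref{L:basic}\,(c) it suffices to treat $\bar\theta_n$. We have $\bar\Delta_n=O_P(1+\bar Z_n^2)$, so $\bar\Delta_n/\bar D_n=O_P(1/n)$. As in (a),
\begin{equation}\label{repP}
\sqrt n(\bar\theta_n-\theta^*)=\big(\Sigma^{-1}+o_P(1)\big)\big(T_n+o_P(1)\big)\,,\qquad T_n=\sqrt n\,\bar N_n/\bar D_n\,.
\end{equation}
We use the classical permutation moments (see \cite{DuR}). Condition on $\G_n$, assume $\bar D_n>0$, and let $\zeta_i=(Z_i-\bar Z_n)/\bar D_n^{1/2}$ and $s=\sum_i\zeta_i^4\leq1$. With falling factorials $(n)_k$, the conditional means of $\zeta_1\zeta_2$, $\zeta_1^2\zeta_2^2$, $\zeta_1^2\zeta_2\zeta_3$ and $\zeta_1\zeta_2\zeta_3\zeta_4$ are
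\[
-\frac1{(n)_2}\,,\qquad\frac{1-s}{(n)_2}\,,\qquad\frac{2s-1}{(n)_3}\,,\qquad\frac{3-6s}{(n)_4}\,.
\]
Consequently $ET_n\to0$ and, uniformly in $h,h'<n$,
\[
E\big(\bar R_n(h)\bar R_n(h')/\bar D_n^2\,\big|\,\G_n\big)=1_{\{h=h'\}}\frac{(n-h)(1-s)}{n(n-1)}+O(n^{-2})\,.
\]
By \eqref{gen}, $\limsup E\langle u,T_n\rangle^2\leq\kappa u^T\Sigma u$ for every $u\in\RR^d$. The assertion follows from \eqref{repP}, uniform integrability of $T_n$ and Fatou's lemma.\smallskip

(d) A shift of the noise does not change $\bar N_n$ and $\bar D_n$, so in studying them we may assume $EZ_1=0$. We have $\bar D_n/n\to\sigma^2$ almost surely and $\sigma^{-4}\Sigma^{-1}\Lambda\Sigma^{-1}=V$. The central limit theorem follows from \eqref{repP} and \eqref{NM}. The law of the iterated logarithm follows from \eqref{rep}, \eqref{NM} and \eqref{equi}.\eop

\textit{Proof of Theorem~\ref{T:plain}.} Put $\alpha_k=\psi_k-\langle\theta^*,v_{k-1}\rangle$, so that $\varepsilon_n=\sum_k\alpha_kZ_{n-k}$. The $\alpha_k$ are the Laurent coefficients of $p^*/p$, which has a pole in the open unit disc. Hence $\alpha_{k_0}\neq0$ for some $k_0<0$. For $k<0$ we have $v_k=Bv_{k-1}$, and therefore
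\begin{equation}\label{alpha}
\alpha_k=\langle\theta-\theta^*,v_{k-1}\rangle\,,\quad k<0\,.
\end{equation}
In particular $\alpha_{k_0}v_{k_0-1}\neq0$.\smallskip

We begin with (c). Theorem~\ref{T:iid} and Lemma~\ref{L:basic} give $\sum_hr^h|R_n(h)|/D_n\to0$. Since $\Delta_n=O_P(1)$, Lemma~\ref{L:edge} shows that $\widehat\theta_n\to\theta^*$ in probability. So $\theta^*$ is almost surely a limit point.

Kesten \cite{Kesten} proved that $\limsup X_n/(X_1+\cdots+X_{n-1})=\infty$ almost surely for nonnegative i.i.d. variables with infinite mean. Hence there are finite stopping times $\nu_1<\nu_2<\cdots$ with $Z_{\nu_j}^2\geq j(1+D_{\nu_j-1})$. For $\nu=\nu_j$,
\[
\Big(\sum_{k=1-d}^{\nu-1}(Y_k-\psi_{k-\nu}Z_\nu)^2\Big)^{1/2}\leq C\Big(H_0+\sqrt{D_{\nu-1}}+\sum_{i\geq1}r^i|Z_{\nu+i}|\Big)\,.
\]
The law of the last series does not depend on $j$. So the right side divided by $|Z_\nu|$ tends to zero in probability, and almost surely along a subsequence. Along this subsequence, by \eqref{alpha},
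\[
\frac{G_{\nu-1}}{Z_\nu^2}\to G:=\sum_{k<0}v_{k-1}v_{k-1}^T\,,\qquad\frac{S_{\nu-1}}{Z_\nu^2}\to\sum_{k<0}\alpha_kv_{k-1}=G(\theta-\theta^*)\,.
\]
The second limit is nonzero because $(\theta-\theta^*)^TG(\theta-\theta^*)=\sum_{k<0}\alpha_k^2>0$. Thus $\widehat\theta_{\nu-1}$ does not tend to $\theta^*$. In the purely explosive case $v_k=0$ for $k\geq0$, so $BGB^T=\Sigma$. Then $G$ is invertible and $\widehat\theta_{\nu-1}\to\theta$.

The same estimate gives $(\sum_{k=1}^{\nu-1}Y_{k-i})^2/(\nu-1)=o(Z_\nu^2)$ for $0\leq i\leq d$. Centering therefore does not change the two limits. Together with Theorem~\ref{T:main}\,(c) this proves the statements about $\bar\theta_n$.\smallskip

For (a) and (b) let $\beta_n=n^{1-q}$ and $\beta_n=\sqrt{n\log\log n}$, respectively. In each case the stated integrability condition is equivalent to
\begin{equation}\label{series}
\sum_nP(Z_1^2>K\beta_n)<\infty
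\end{equation}
for one, and then for every, $K>0$. By (c) we may assume $EZ_1^2<\infty$. By the ergodic theorem $G_n/n$ has a finite limit and $S_n/n\to E(U_0\varepsilon_1)=(EZ_1)^2\sum_hb_h$ almost surely. Every coordinate of $\sum_hb_h$ equals $\kappa/p^*(1)\neq0$. So $\widehat\theta_n\to\theta^*$ forces $EZ_1=0$, which we now assume. Then $G_n/n\to\sigma^2\Sigma$.

If \eqref{series} holds, then $Z_n^2=o(\beta_n)$ and hence $H_n^2=o(\beta_n)$ almost surely. Lemma~\ref{L:edge} and \eqref{NM} give
\[
n(\widehat\theta_n-\theta^*)=\big(\sigma^{-2}\Sigma^{-1}+o(1)\big)\big(M_n+o(\beta_n)\big)\quad\text{almost surely}\,.
\]
This proves sufficiency in (a) and (b), including the compact law.

If \eqref{series} fails, apply Lemma~\ref{L:BC} to $A_n=\{Z_n^2>K\beta_n\}$ and $F_n=\{H_n-|Z_n|\leq\beta_n^{1/4}\}$. This is possible because $F_n$ is independent of $A_n$ and $P(F_n)\to1$. On $A_n\cap F_n$,
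\[
S_{n+k_0}-S_{n+k_0-1}=U_{n+k_0-1}\varepsilon_{n+k_0}=\big(\alpha_{k_0}v_{k_0-1}+o(1)\big)Z_n^2\,.
\]
As $K$ is arbitrary, $\limsup\|S_n\|/\beta_n=\infty$. Hence $\limsup n\|\widehat\theta_n-\theta^*\|/\beta_n=\infty$ almost surely.\eop

In the purely explosive case $\theta=\varphi(\theta^*)$, where
\[
\varphi(x)=(-x_{d-1}/x_d,\ldots,-x_1/x_d,1/x_d)^T
\]
is a smooth involution of $\{x\in\RR^d:x_d\neq0\}$; see \cite{HL}, Lemma~3.5. Put $\varphi(x)=0$ if $x_d=0$.

\begin{Corollary}
In the purely explosive case $\varphi(\widetilde\theta_n)-\theta=O_P(n^{-1/2})$, and $\varphi(\widetilde\theta_n)-\theta=o(\sqrt{w(n)/n})$ almost surely for every nondecreasing $w$ satisfying \eqref{test}. In contrast, $\varphi(\widehat\theta_n)\to\theta$ almost surely if and only if $EZ_1^2<\infty$ and $EZ_1=0$.
\end{Corollary}

\textit{Proof.} The map $\varphi$ is its own inverse and is Lipschitz near $\theta^*$ and near $\theta$. Apply Theorem~\ref{T:main}\,(a), (c) and Theorem~\ref{T:plain}\,(a) with $q=0$.\eop

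\refstepcounter{Theorem}\noindent\textit{Remark \theTheorem.} The explosive eigenvalue is essential in Theorem~\ref{T:plain}. In the stable case with centered noise $S_n=M_n$, so two moments suffice for the law of the iterated logarithm. For any position of the roots, centered noise with finite variance gives $S_n=M_n+O_P(1)$ by Lemma~\ref{L:edge} and \eqref{NM}. This recovers the central limit theorem in \eqref{HL} and explains why the boundary term is invisible there.\eop

\end{document}
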